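# Minimax shrinkage mean estimation for non-normal errors with unknown covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Tong, Cao and Miao (2014) proposed a shrinkage estimator of the mean in the model $X_i=\Sigma_p^{1/2}\epsilon_i+\mu$, where $\Sigma_p$ is unknown and has eigenvalues in $[c_0^{-1},c_0]$. Its limiting loss is the same for all error distributions. We ask whether this is also true of the best possible estimator when $p$ is much larger than $n$, and show that it is not. For regular symmetric errors and $\log p\ll n\ll p$, we find the exact limit of the minimax risk under any well-conditioned quadratic loss. It is determined by the Fisher information of $\rho\epsilon+\sqrt{1-\rho^2}\,Z$, where $Z$ is standard normal and $\rho=2\sqrt{c_0}/(1+c_0)$. One estimator attains the limit without knowing the error distribution, $c_0$ or the signal size. If $\Sigma_p^{1/2}$ is replaced by an arbitrary square root of $\Sigma_p$, the gain disappears and linear shrinkage of the sample mean is asymptotically minimax.

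*Keywords:* High-dimensional data; Shrinkage estimator; Large $p$ small $n$; Minimax risk; Fisher information; Kantorovich inequality.

## 1. Introduction

In gene expression studies, thousands of correlated variables are measured on a small number of subjects. Such data are seldom normal, and the sample is far too small to estimate their covariance matrix. A common model writes each observation as $\mu+\Sigma_p^{1/2}\epsilon_i$, where the coordinates of $\epsilon_i$ are independent with a common unspecified distribution. This paper is about how accurately $\mu$ can be estimated in that model.

Since James and Stein (1961), the main way to improve on the sample mean has been to shrink it. For normal data with unknown covariance matrix, see Gleser (1986) when $n>p$ and Chételat and Wells (2012) when $p>n$. Wang et al. (2014) dropped normality and showed that, in the "large $p$ small $n$" setting, one can asymptotically match the best linear combination of the sample mean and a constant vector. Bodnar et al. (2019) treated general targets with $p$ proportional to $n$, and Fathi et al. (2022) extended Stein's risk calculations to non-normal vectors. These results show that normal-theory gains survive non-normality. They do not say whether non-normality offers further gains.

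In fixed dimension it does. For symmetric errors the variance of the sample mean can be reduced to the inverse Fisher information, even when the density is unknown (Stone, 1975). Efficient inference in independent component models of fixed dimension was developed by Chen and Bickel (2006) and Ilmonen and Paindaveine (2011), and Auddy and Yuan (2023) studied recovery of the mixing matrix in growing dimension. Gupta et al. (2022, 2023) bounded the error of location estimators by the Fisher information of a Gaussian-smoothed density. In their multivariate result the density is known, the amount of smoothing is a tuning parameter, and $n$ exceeds an effective dimension. None of these results covers an unknown, unstructured mixing matrix with $n\ll p$.

Wang et al. (2014) saw almost the same risks for normal and $t$ errors in their simulations, and attributed this to the structure of the model. This suggests a question that, to our knowledge, has not been studied: *when $\Sigma_p$ cannot be estimated, does the error distribution affect the attainable risk?* One might expect that it does not, because mixing by an unknown matrix brings the coordinates closer to normal. We show that a definite part of the non-normality remains usable, and we determine that part exactly.

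Section 2 gives the minimax risk. Section 3 constructs a data-driven estimator that attains it. Section 4 works out an example with $t$ errors, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

We observe
$$X_i=\Sigma_p^{1/2}\epsilon_i+\mu,\qquad i=1,\dots,n,\tag{1}$$
where $\Sigma_p^{1/2}$ is the positive definite square root of $\Sigma_p$. The coordinates $\epsilon_{ki}$ of the vectors $\epsilon_i$ are i.i.d. with a fixed distribution $F$. Throughout, $F$ is symmetric about zero, with unit variance and finite fourth moment, and $\epsilon$ denotes a scalar with law $F$. For a known positive definite $Q$, write $|x|_Q^2=x^\top Qx$ and consider the loss
$$L_Q(\delta)=n|\delta-\mu|_Q^2/\operatorname{tr}(Q\Sigma_p).$$
The sample mean $\bar X$ has risk one. All limits are taken as $p\to\infty$, with $n$ depending on $p$.

**Assumption 2.1.** For constants $c_0,c_1>1$, the eigenvalues of $\Sigma_p$ lie in $[c_0^{-1},c_0]$ and those of $Q$ lie in $[c_1^{-1},c_1]$.

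Let $e=(1,\dots,1)^\top$ and $Q_0=Q-Qee^\top Q/(e^\top Qe)$, and put
$$\pi_1=\operatorname{tr}(Q\Sigma_p)/n,\qquad \pi_2=\min_c|\mu-ce|_Q^2=\mu^\top Q_0\mu .$$
With $S_n$ the sample covariance matrix, the estimator of Wang et al. (2014) can be written as
$$\hat\mu^*=\hat\alpha^*\bar X+(1-\hat\alpha^*)\hat c\,e,\qquad \hat\alpha^*=\frac{U_n}{U_n+\operatorname{tr}(QS_n)/p},$$
where
$$U_n=\frac1{p(n-1)}\sum_{i\ne j}X_i^\top Q_0X_j,\qquad \hat c=\frac{e^\top Q\bar X}{e^\top Qe}.$$
They proved that, when $n|\mu|^2/p^2\to0$,
$$L_Q(\hat\mu^*)=\frac{\pi_2}{\pi_1+\pi_2}+o_P(1).\tag{2}$$

To compare (2) with all estimators, define for $0<s\le\infty$
$$\mathcal R(s)=\inf_\delta\ \sup\big\{E L_Q(\delta):\ \Sigma_p\text{ satisfies Assumption 2.1},\ \pi_2\le s\pi_1\big\}.$$
Here $\delta$ may depend on $F$, $c_0$ and $s$, and $s=\infty$ leaves $\mu$ unrestricted. On this parameter set, the leading term of (2) has supremum $(1+1/s)^{-1}$.

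Let $Z$ be standard normal and independent of $\epsilon$, and set
$$\rho=\frac{2\sqrt{c_0}}{1+c_0},\qquad \eta=\rho\epsilon+\sqrt{1-\rho^2}\,Z,\qquad J=E\psi_\rho^2(\eta),\tag{3}$$
where $-\psi_\rho$ is the derivative of the log density of $\eta$. The lower bounds need a smoothness condition, which holds for normal, logistic and $t$ errors.

**Assumption 2.2.** $F$ has a positive, continuously differentiable density $f$, and $\psi=-f'/f$ satisfies $E\{(1+\epsilon^2)\psi^2(\epsilon)\}<\infty$. We write $\mathcal I=E\psi^2(\epsilon)$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, if $n/\log p\to\infty$ and $n/p\to0$, then for every $0<s\le\infty$,*
$$\mathcal R(s)\to\frac1{J+1/s}.$$
*The lower bound requires only $n/p\to0$.*

We have $J\ge1$, with equality only if $\eta$, and hence $F$, is normal. The inequality of Stam (1959) gives
$$1/J\ \ge\ \rho^2/\mathcal I+1-\rho^2 .\tag{4}$$
Thus $1<J<\mathcal I$ for every non-normal $F$, and the limit in (2) can be improved for all such errors.

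The constant $\rho$ has a geometric meaning. By the inequality of Kantorovich (1948), it is the smallest cosine of the angle between $x$ and $\Sigma_p^{1/2}x$ that Assumption 2.1 permits. For the least favourable covariance matrices, the part of $\Sigma_p^{1/2}\epsilon_i$ parallel to $\epsilon_i$ keeps its shape, while the orthogonal part acts as normal noise. The next theorem shows that the answer changes if either $n\ll p$ or the positivity of the root is dropped.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(I) If $n/p\to\infty$, then $\mathcal R(s)\to(\mathcal I+1/s)^{-1}$.*

*(II) Replace $\Sigma_p^{1/2}$ in (1) by an unknown $p\times p$ matrix $\Gamma$ with $\Gamma\Gamma^\top=\Sigma_p$. If $n\ge2$ and $n/p\to0$, the minimax risk tends to $(1+1/s)^{-1}$, even if it is known that $\Sigma_p=I_p$. This limit is attained by $\hat\mu^*$ with $U_n$ replaced by its positive part.*

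Arbitrary factors $\Gamma$ are allowed in the model of Bai and Saranadasa (1996), which is often used interchangeably with (1). For non-normal errors, the two formulations have different minimax risks.

## 3. Data-driven minimax shrinkage estimators

We first replace $\bar X$ by an unbiased estimator of smaller variance, and then shrink. As in Pitman (1939), the replacement subtracts a function of the residuals from the sample mean. Here the function is chosen from the data.

Let $d=\lfloor\log(n/\log p)\rfloor$. Let $\mathcal V_d$ be the set of $p\times p$ matrices with entries in $d^{-1}\mathbb Z\cap[-d,d]$ and at most $d$ nonzero entries in each row and each column. With the sine acting coordinatewise, define the finite class
$$\mathcal F_d=\Big\{\xi(x)=\sum_{r=1}^dC_r\sin(V_rx):\ C_r,V_r\in\mathcal V_d\Big\}.$$
Split the sample into $\lfloor n/d\rfloor$ batches of size $d$, with means $\bar X_{(j)}$, and let
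$$T_j(\xi)=\bar X_{(j)}-\frac1d\sum_{i\in\text{batch }j}\xi(X_i-\bar X_{(j)}).$$
Since $\xi$ is odd and $F$ is symmetric, $ET_j(\xi)=\mu$. With $m=\lfloor n/d^2\rfloor$, put
$$v(\xi)=\frac dpE|T_1(\xi)-\mu|_Q^2,\qquad \hat v(\xi)=\frac d{2mp}\sum_{j=1}^m|T_{2j}(\xi)-T_{2j-1}(\xi)|_Q^2 ,$$
so that $E\hat v(\xi)=v(\xi)$. Let $\hat\xi$ minimize $\hat v(\xi)$ over $\mathcal F_d$, and write $\hat v=\hat v(\hat\xi)$. Let $\tilde\mu$ be the average of $T_j(\hat\xi)$ over the remaining batches $j>2m$. The proposed estimator is
$$\hat\mu=\hat\alpha\tilde\mu+(1-\hat\alpha)\hat c\,e,\qquad \hat\alpha=\frac{U_n^+}{U_n^++\hat v},\tag{5}$$
where $U_n^+=\max(U_n,0)$ and $0/0=0$. It depends only on the data and $Q$. Although $\mathcal F_d$ is built from sparse matrices, no sparsity is assumed of $\mu$, $\Sigma_p$ or $Q$.

The following results do not require $F$ to have a density. Their remainders are uniform over $\mu\in\mathbb R^p$ and over $\Sigma_p$ and $Q$ satisfying Assumption 2.1.

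**Theorem 3.1.** *Let Assumption 2.1 hold and $n/\log p\to\infty$. Put $v_*=\min_{\xi\in\mathcal F_d}v(\xi)$. Then $\tilde\mu$ is unbiased and*
$$\frac npE|\tilde\mu-\mu|_Q^2=v_*+o(1),\qquad E|\hat v-v_*|=o(1),\qquad v_*\le\frac{\operatorname{tr}(Q\Sigma_p)}{pJ}+o(1).$$

**Theorem 3.2.** *Under the same conditions,*
$$EL_Q(\hat\mu)\le\frac{\pi_2}{\pi_1+J\pi_2}+o(1).$$

Hence $\hat\mu$ attains the limit in Theorem 2.1 for all $F$, $c_0$ and $s$ at once. For the relative improvement in average loss over the sample mean, $\mathrm{PRIAL}=1-EL_Q(\hat\mu)$, we obtain the following.

**Corollary 3.1.** *Under the conditions of Theorem 3.2:*

*(I) If $\pi_2/\pi_1\to0$, then $\mathrm{PRIAL}\to1$.*

*(II) If $\pi_2/\pi_1\to s\in(0,\infty)$, then $\liminf\mathrm{PRIAL}\ge1-s/(1+sJ)$.*

*(III) If $\pi_2/\pi_1\to\infty$, then $\liminf\mathrm{PRIAL}\ge1-1/J$.*

The corresponding limits for the best linear combination of $\bar X$ and $e$ are $1$, $1-s/(1+s)$ and $0$. For non-normal errors, $\hat\mu$ therefore keeps a fixed fraction of improvement however heterogeneous the means are.

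## 4. An example

Take $F$ to be the standardized $t$ distribution with five degrees of freedom, one of the cases simulated by Wang et al. (2014). Take $c_0=3$, which allows condition numbers up to nine. Then $\mathcal I=5/4$, $\rho^2=3/4$, and $\eta$ has characteristic function
$$\Phi(t)=\big(1+\tfrac32t+\tfrac34t^2\big)e^{-3t/2-t^2/8},\qquad t\ge0 .$$
Inequality (4) gives $1/J\ge0.85$. In the other direction, $\psi_\rho(\eta)-\eta$ has variance $J-1$ and is orthogonal to $\eta$. Applying the Cauchy–Schwarz inequality with the component of $\sin\eta$ orthogonal to $\eta$ gives
$$J\ge1+\frac{\{\Phi(1)+\Phi'(1)\}^2}{\{1-\Phi(2)\}/2-\Phi'(1)^2}>1.107 .$$
The limiting minimax risks are as follows.

| Setting | $s=1$ | $s=\infty$ |
|---|---|---|
| Arbitrary root, $n\ll p$ | 0.500 | 1.000 |
| Model (1), $\log p\ll n\ll p$ | between 0.459 and 0.475 | between 0.850 and 0.904 |
| Model (1), $p\ll n$ | 0.444 | 0.800 |

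For unrestricted means, between 48% and 75% of the gain available when $n\gg p$ is already available when $\log p\ll n\ll p$.

## 5. Conclusion

In model (1), the error distribution affects the attainable risk even when the covariance matrix cannot be estimated. In the range $\log p\ll n\ll p$, the worst-case cost of not knowing $\Sigma_p$ is exactly that of replacing a fraction
$$1-\rho^2=\Big(\frac{c_0-1}{c_0+1}\Big)^2$$
of the error variance by normal noise. Not knowing $F$, $c_0$ or the signal size costs nothing further in the limit.

The estimator (5) establishes attainability. It involves a combinatorial search, and we make no claim about its performance at moderate sample sizes. We have not determined the minimax risk for asymmetric errors, for $n=O(\log p)$, or for $n$ proportional to $p$.

## Appendix: Proofs of the Theorems

We write $a=c_0^{-1/2}$ and $b=c_0^{1/2}$, so that $ab=1$ and $a+b=2/\rho$. The mixing matrix is denoted by $A$, and $y_i=A\epsilon_i$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_k$ is the $k$th coordinate vector. Constants $C$ do not depend on $n$ or $p$.

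### A.1. Proof of Theorem 2.1

The upper bound follows from Theorem 3.2. For the lower bound we put a prior on $A$ and bound the Fisher information of the resulting mixture. The tool is integration by parts on the orthogonal group, familiar from the Schwinger–Dyson equations of random matrix theory (Collins et al., 2009).

**Lemma A.1.** *Let $D$ be diagonal, with $\|D\|$ and $\|D^{-1}\|$ bounded, $\operatorname{tr}D/p\to\rho\in[0,1)$ and $\operatorname{tr}D^2/p\to1$. Let $A=ODO^\top$, where $O$ is Haar orthogonal and independent of the errors. Under Assumption 2.2, the unconditional density $q$ of $\mathbf y=(y_1,\dots,y_n)$ has location Fisher information matrix $J_pI_{np}$ for a scalar $J_p$. If $n/p\to0$, then $\limsup J_p\le J$, where $\eta$ and $J$ are defined as in (3) for this $\rho$.*

*Proof.* Put $\psi_i=\psi(\epsilon_i)$, coordinatewise, and $t_i=A^{-1}\psi_i$. The score is
$$S_{ki}=-\partial\log q/\partial y_{ki}=E(t_{ki}\mid\mathbf y).$$
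The law of $\mathbf y$ is invariant under permutations and sign changes of its rows and of its columns. Hence the information matrix is scalar, and $J_p=ES_{11}^2$. Below, $\simeq$ means that the difference tends to zero in $L^1$.

*Step 1: an exact identity.* Since $|\det A|$ is constant, the conditional density of $O$ given $\mathbf y$, with respect to Haar measure, is proportional to $\prod_{k,i}f((A^{-1}y_i)_k)$. Let $\Omega_k=e_1e_k^\top-e_ke_1^\top$. Let $\partial_k$ be the derivative at $\theta=0$ along $O\mapsto e^{\theta\Omega_k}O$, with $\mathbf y$ held fixed. Then
$$\partial_k\epsilon_i=\Omega_k\epsilon_i-A^{-1}\Omega_ky_i .$$
The derivative of the conditional log density is therefore $-H_{1k}$, where
$$H=\sum_{i=1}^nH_i,\qquad H_i=\psi_i\epsilon_i^\top-\epsilon_i\psi_i^\top-t_iy_i^\top+y_it_i^\top .$$
By invariance of Haar measure, every $G$ that is continuously differentiable in $O$ satisfies
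$$E(\partial_kG-GH_{1k}\mid\mathbf y)=0.\tag{6}$$

*Step 2: two estimates.* Let $M$ be a matrix depending only on $A$, with $\|M\|\le C$. We have $E\epsilon\psi(\epsilon)=1$, and $E\epsilon^4$ and $E\epsilon^2\psi^2(\epsilon)$ are finite. Computing variances gives
$$p^{-1}(\epsilon_1^\top M\epsilon_1-\operatorname{tr}M)\to0,\qquad p^{-1}(\psi_1^\top M\epsilon_1-\operatorname{tr}M)\to0\qquad\text{in }L^2.\tag{7}$$

Next let $h=M\epsilon_1$. Given $(A,\epsilon_1)$, the variables $(H_ih)_1$ for $i\ge2$ are independent and centred, because $E(H_i\mid A)=0$. Each is a sum of four terms $(x^\top\psi_i)(z^\top\epsilon_i)$ with $|x||z|\le C|h|$, so its conditional variance is at most $C|h|^2$. Hence
$$E\Big\{p^{-1}\sum_{i\ge2}(H_ih)_1\Big\}^2\le Cn/p\to0.\tag{8}$$

*Step 3: the score.* Take $G=y_{k1}/p$ in (6) and sum over $k$. By (7) and (8),
$$p^{-1}(Hy_1)_1\simeq\rho\psi_{11}-\rho\epsilon_{11}-t_{11}+y_{11}.$$
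Therefore
$$S_{11}\simeq E\{K(\epsilon_{11},y_{11})\mid\mathbf y\},\qquad K(x,y)=\rho\psi(x)+y-\rho x.\tag{9}$$

Now let $u\in C_c^1(\mathbb R^2)$, $h=\epsilon_1-\rho y_1$ and $\tau=\operatorname{tr}A^{-1}/p$. Take $G=u(\epsilon_{11},y_{11})h_k/p$ in (6) and sum over $k$. The three sums that arise are
$$\begin{aligned}
p^{-1}\sum_kh_k\partial_k\epsilon_{11}&=p^{-1}\{h^\top\epsilon_1-h_1\epsilon_{11}-(A^{-1})_{11}h^\top y_1+(A^{-1}h)_1y_{11}\}\simeq1-\rho^2,\\
p^{-1}\sum_k\partial_kh_k&=\tau y_{11}-\epsilon_{11},\\
p^{-1}(Hh)_1&\simeq(1-\rho^2)(\psi_{11}-\epsilon_{11})+(\tau-\rho)y_{11}.
\end{aligned}$$
The terms in $\tau$ cancel. Dividing by $1-\rho^2$, we get
$$E\{\mathcal Lu(\epsilon_{11},y_{11})\mid\mathbf y\}\simeq0,\qquad \mathcal Lu=\partial_xu+\Big\{\frac{\rho(y-\rho x)}{1-\rho^2}-\psi(x)\Big\}u=\frac{\partial_x(ug)}{g},\tag{10}$$
where $g(x,y)$ is the joint density of $(\epsilon,\eta)$.

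*Step 4: passage to the limit.* By (9) and (10), $S_{11}\simeq E\{(K-\mathcal Lu)(\epsilon_{11},y_{11})\mid\mathbf y\}$. Both sides have uniformly integrable squares. For the right side, $\mathcal Lu$ is bounded, $\psi_{11}$ has a fixed square integrable law, and $Ey_{11}^4\le C$. For the left side, split $\psi$ into a bounded odd function and an odd function of small $L^2(F)$ norm. This writes $t_{11}$ as a term bounded in $L^4$ plus a term small in $L^2$. The approximation therefore holds in $L^2$.

In probability, $A_{11}\to\rho$ and $(A^2)_{11}\to1$. The vector $(A_{1k})_{k\ge2}$ has bounded norm and a rotation invariant law, so its largest coordinate tends to zero in probability. By Lindeberg's theorem, $(\epsilon_{11},y_{11})$ converges in law to $(\epsilon,\eta)$. Jensen's inequality now gives
$$\limsup J_p\le\inf_uE\{(K-\mathcal Lu)(\epsilon,\eta)\}^2 .$$

Since $g$ is positive and $C^1$, the product $ug$ ranges over all of $C_c^1(\mathbb R^2)$. A function in $L^2(g)$ is thus orthogonal to every $\mathcal Lu$ exactly when it depends on $y$ alone. The infimum is therefore the second moment of $E\{K(\epsilon,\eta)\mid\eta\}$. Finally, $K(\epsilon,\eta)=\rho\psi(\epsilon)+\sqrt{1-\rho^2}Z$, and differentiating the convolution density gives
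$$E\{\psi(\epsilon)\mid\eta\}=\rho\psi_\rho(\eta),\qquad E(Z\mid\eta)=\sqrt{1-\rho^2}\,\psi_\rho(\eta).$$
So $E\{K(\epsilon,\eta)\mid\eta\}=\psi_\rho(\eta)$, and the infimum equals $J$. ∎

To prove the lower bound, give $D$ exactly $\lfloor pb/(a+b)\rfloor$ entries equal to $a$ and the rest equal to $b$. Then $\operatorname{tr}D/p\to2/(a+b)=\rho$ and $\operatorname{tr}D^2/p\to ab=1$. The matrix $A$ is the positive definite root of $\Sigma_p=A^2$, which satisfies Assumption 2.1.

The remaining argument is the usual one for Pinsker's (1980) bound, with the van Trees inequality (Gill and Levit, 1995). Fix $0<r<r'<s$ and draw $\mu\sim N(0,rI_p/n)$ independently of $\mathbf y$. Given an estimator $\delta$, let $\delta_0$ be its $Q$-projection onto
$$\mathcal B=\{x:n|x|_Q^2\le r'\operatorname{tr}Q\}.$$
Let $\ell$ be the gradient in $\mu$ of the joint log density of $\mu$ and the data. Its covariance matrix is $n(J_p+1/r)I_p$, and integration by parts gives $E(\delta_0-\mu)^\top Q\ell=\operatorname{tr}Q$. By the Cauchy–Schwarz inequality,
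$$E\Lambda\ge(J_p+1/r)^{-1},\qquad\text{where }\Lambda=n|\delta_0-\mu|_Q^2/\operatorname{tr}Q .$$

For small $\omega>0$, let $\mathcal G$ be the event that $\mu\in\mathcal B$ and $|\operatorname{tr}(QA^2)/\operatorname{tr}Q-1|\le\omega$. The ratio $\operatorname{tr}(QA^2)/\operatorname{tr}Q$ is a convex combination of variables distributed as $(A^2)_{11}$, and $n|\mu|_Q^2/\operatorname{tr}Q\to r$ in probability. Hence $P(\mathcal G)\to1$. On $\mathcal G$ we have $\pi_2\le s\pi_1$, and projection does not increase the loss. Also, $E\Lambda^2$ is bounded uniformly in $\delta$. It follows that
$$(1+\omega)\sup EL_Q(\delta)\ge E(\Lambda1_{\mathcal G})\ge(J_p+1/r)^{-1}-o(1).$$
Apply Lemma A.1, and then let $\omega\downarrow0$ and $r\uparrow s$. ∎

### A.2. Proof of Theorem 3.1

It suffices to treat an arbitrary sequence of parameters, and we may pass to subsequences. Here $A=\Sigma_p^{1/2}$ is nonrandom. Steps 1–4 bound $v_*$, and Step 5 treats the selection of $\hat\xi$.

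**Step 1: the variance of a batch.** Let $\xi(x)=\sum_{r\le r_0}C_r\sin(V_rx)$, where $r_0$, the norms $\|C_r\|$ and the Euclidean norms of the rows of $V_r$ are bounded. The matrices need not be sparse. Let $G_\xi$ be the expected Jacobian of $\xi$ at $y_1$.

Let $w$ be a row of $V_r$ and let $\bar y$ be the mean of $y_1,\dots,y_d$. Taylor's formula gives
$$\frac1d\sum_{i\le d}\sin\{w^\top(y_i-\bar y)\}=\frac1d\sum_{i\le d}\sin(w^\top y_i)-E\{\cos(w^\top y_1)\}\,w^\top\bar y+\text{remainder}.$$
The remainder is $O(1/d)$ in $L^2$, because $w^\top\bar y$ and the centred average of the cosines are both $O(d^{-1/2})$ in $L^4$. Thus
$$v(\xi)=p^{-1}E|y_1-\xi(y_1)+G_\xi y_1|_Q^2+O(d^{-1/2}).\tag{11}$$
The map $w\mapsto\sin(w^\top y_1)-E\{\cos(w^\top y_1)\}w^\top y_1$ is Lipschitz into $L^2$ on bounded sets. So, within this class, $v(\xi)$ changes by $o(1)$ if each $V_r$ changes by $o(\sqrt p)$ in Frobenius norm and each $C_r$ changes by $o(1)$ in operator norm.

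**Step 2: the sparse part of $A$.** This step is an elementary version of conditional expectation onto a subalgebra. Write $\langle M,U\rangle=\operatorname{tr}(M^\top U)/p$ and $\|M\|_{\mathrm n}^2=\langle M,M\rangle$. Let $M^{>\tau}$ keep only the entries of $M$ whose modulus exceeds $\tau$. Call a sequence of matrices

- *sparse* if its entries, and the number of nonzero entries in each row and column, are bounded;
- *local* if sparse sequences approximate it arbitrarily well in $\limsup\|\cdot\|_{\mathrm n}$;
- *diffuse* if its operator norm is bounded and its inner product with every sparse sequence, and hence with every local sequence, tends to zero.

Sparse sequences have bounded operator norm and are closed under sums, products and transposition. We need four consequences.

(a) If $B$ is symmetric and local and $h$ is Lipschitz, then $h(B)$ is local. For symmetric sparse $U$, polynomial approximation shows that $h(U)$ is local. Now use $\|h(B)-h(U)\|_F\le\operatorname{Lip}(h)\|B-U\|_F$.

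(b) If $W$ is diffuse and $V$ is local with bounded operator norm, then $VW$ and $WV$ are diffuse. Indeed, $\langle VW,U\rangle=\langle W,V^\top U\rangle$, and $V^\top U$ is local for sparse $U$. The other product is similar.

(c) If $W$ is diffuse, then for some $\tau_p\to0$ only $o(p)$ of its entries exceed $\tau_p$ in modulus. For fixed $\tau$, the sequence $W^{>\tau}$ is sparse, so $\|W^{>\tau}\|_{\mathrm n}^2=\langle W,W^{>\tau}\rangle\to0$. Let $\tau$ decrease slowly.

(d) If $V$ is local, then $\|V-V^{>\tau_p}\|_{\mathrm n}\to0$ for every $\tau_p\to0$. For sparse $U$, separating the entries on and off the support of $U$ bounds the squared norm by $O(\tau_p^2)+\|V-U\|_{\mathrm n}^2$.

Pass to a subsequence along which $\|A^{>1/j}\|_{\mathrm n}^2\to\lambda_j$ for every positive integer $j$. The limits increase to some $\lambda\le b^2$. Choose $j_p\to\infty$ so slowly that $B_0=A^{>1/j_p}$ satisfies $\|B_0\|_{\mathrm n}^2\to\lambda$. Then $\|B_0-A^{>1/j}\|_{\mathrm n}^2\to\lambda-\lambda_j$, so $B_0$ is local. The entries of $A-B_0$ tend to zero uniformly, so $A-B_0$ is asymptotically orthogonal to every local sequence.

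Obtain $B$ from $B_0$ by clipping its eigenvalues to $[a,b]$. By (a), $B$ is local. Clipping is a Frobenius contraction that fixes $A$, so
$$\|A-B_0\|_{\mathrm n}^2\ge\|A-B\|_{\mathrm n}^2=\|A-B_0\|_{\mathrm n}^2+\|B_0-B\|_{\mathrm n}^2+o(1).$$
Hence $\|B_0-B\|_{\mathrm n}\to0$, and $A-B$ is diffuse. Define
$$V=\rho B^{-1},\qquad R=V(A-B),\qquad N=(2/\rho)RV .$$
By (a) and (b), $V$ is local and $R$ and $N$ are diffuse. Also $VA=\rho I_p+R$.

The spectral bounds give the matrix form of the Kantorovich inequality,
$$(2/\rho)A-I_p-A^2=(A-aI_p)(bI_p-A)\succeq0.\tag{12}$$
Therefore
$$M=V\{(2/\rho)A-I_p-A^2\}V+(V-I_p)^2$$
is positive semidefinite. Using $VBV=\rho V$, we find $VA^2V+M=I_p+N$.

Let $g\sim N(0,M)$ be independent of $\epsilon_1$, and set
$$u=Vy_1+g=\rho\epsilon_1+R\epsilon_1+g,\qquad\text{so that }\operatorname{Cov}(u)=I_p+N.$$
By (c), there are $\tau_p\to0$ and a set $\mathcal K$ of $p-o(p)$ rows in which all entries of $R$ and $N$ are at most $\tau_p$ in modulus. By Lindeberg's theorem, $(\epsilon_{k1},u_k)$ converges in law to $(\epsilon,\eta)$, uniformly over $k\in\mathcal K$.

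**Step 3: decorrelation.** Fix a sine polynomial $\phi(x)=\sum_{r\le r_0}a_r\sin(t_rx)$ with $E\phi'(\eta)=0$. Put $\gamma=E\epsilon\phi(\eta)$, $\kappa=E\phi^2(\eta)$ and $\zeta_k=\phi(u_k)1\{k\in\mathcal K\}$. We claim that
$$\|E\zeta\epsilon_1^\top-\gamma I_p\|_F^2=o(p),\qquad\|E\zeta\zeta^\top-\kappa I_p\|_F^2=o(p).\tag{13}$$
The diagonal entries are handled by the convergence in law just noted.

Write $\phi(x)=\sum_t\beta_te^{\mathrm itx}$, a finite sum with $\beta_{-t}=-\beta_t$. Let $\chi$ and $\Phi$ be the characteristic functions of $\epsilon$ and $\eta$. The condition on $\phi$ reads
$$\sum_t\beta_t\,t\,\Phi(t)=0.\tag{14}$$
Near zero, $\ell=\log\chi$ is even and $\ell''(x)=-1+O(x^2)$. For $k\in\mathcal K$ and $l\ne k$, uniformly,
$$E\epsilon_{l1}e^{\mathrm itu_k}=-\mathrm i\ell'(tR_{kl})Ee^{\mathrm itu_k}=R_{kl}\{\mathrm it\Phi(t)+o(1)\}.$$
By (14), $E\epsilon_{l1}\zeta_k=o(|R_{kl}|)$. Since $\|R\|_F^2=O(p)$, this proves the first part of (13).

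For distinct $k,l\in\mathcal K$, put $w_k=\rho+R_{kk}$ and
$$z_{kl}=|R_{kl}|+|R_{lk}|+|N_{kl}|,\qquad\mathcal E_{kl}=\sum_j|R_{kj}R_{lj}|(R_{kj}^2+R_{lj}^2).$$
Both $z_{kl}$ and $\mathcal E_{kl}$ are uniformly $o(1)$. Integrating $\ell''$ gives
$$\ell(x+y)=\ell(x)+\ell(y)-xy+O\{|xy|(x^2+y^2)\}.$$
Consequently, for $t$ and $\theta$ among the frequencies of $\phi$,
$$Ee^{\mathrm i(tu_k+\theta u_l)}=\chi(tw_k+\theta R_{lk})\,\chi(\theta w_l+tR_{kl})\exp\{-h_1(t)-h_2(\theta)-t\theta\nu+O(\mathcal E_{kl})\}.$$
Here $\nu=N_{kl}-w_kR_{lk}-w_lR_{kl}$ and
$$h_1(t)=t^2M_{kk}/2-\sum_{j\ne k,l}\ell(tR_{kj})=(1-\rho^2)t^2/2+o(1).$$
The function $h_2$ is defined in the same way from row $l$. Both functions are even.

Expand to first order in $(R_{lk},R_{kl},\nu)$, holding $h_1$ and $h_2$ fixed. With $\Phi_1(t)=\chi'(\rho t)e^{-(1-\rho^2)t^2/2}$, the result is a term even in $t$, plus
$$R_{lk}\Phi_1(t)\,\theta\Phi(\theta)+R_{kl}\,t\Phi(t)\Phi_1(\theta)-\nu\,t\Phi(t)\,\theta\Phi(\theta)+o(z_{kl})+O(\mathcal E_{kl}).$$
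Multiply by $\beta_t\beta_\theta$ and sum. The even term vanishes by parity, and the three linear terms vanish by (14). Thus, uniformly,
$$E\zeta_k\zeta_l=o(z_{kl})+O(\mathcal E_{kl}).$$

We have $\sum_{k,l}z_{kl}^2=O(p)$. Also $\mathcal E=P_3P_1^\top+P_1P_3^\top$, where $P_r=(|R_{kj}|^r)_{k\in\mathcal K,\,j\le p}$. All row and column sums of $P_3$ are at most $\tau_p\|R\|^2$, and hence so is $\|P_3\|$. This gives $\|\mathcal E\|_F\le2\tau_p\|R\|^2\|R\|_F=o(\sqrt p)$, which proves (13).

**Step 4: the bound on $v_*$.** By (13),
$$E|y_1-\zeta|_Q^2=\operatorname{tr}\{Q(A^2-2\gamma A+\kappa I_p)\}+o(p).\tag{15}$$
Averaging over $g$ gives $E(\zeta\mid\epsilon_1)=\xi^0(y_1)$, where $\xi^0(x)=\sum_rC_r\sin(t_rVx)$ and $C_r$ is diagonal with entries $a_re^{-t_r^2M_{kk}/2}1\{k\in\mathcal K\}$. Moreover,
$$G_{\xi^0}=\operatorname{diag}\big(E\phi'(u_k)1\{k\in\mathcal K\}\big)V$$
has operator norm $o(1)$. By (11) and Jensen's inequality, $pv(\xi^0)$ is at most the right side of (15).

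Delete the entries of $t_rV$ of modulus at most $d^{-1/3}$, which leaves $O(d^{2/3})$ entries in each row and column. Round the remaining entries, and those of $C_r$, towards zero to multiples of $1/d$. For large $p$ the resulting function belongs to $\mathcal F_d$. By (d) and Step 1, its value of $v$ is $v(\xi^0)+o(1)$.

It remains to choose $\phi$. The function $\phi^*(x)=x-\psi_\rho(x)/J$ is odd and orthogonal to $\psi_\rho$ in $L^2(\eta)$. Sine polynomials are dense among odd functions in this space, by uniqueness of Fourier transforms. They satisfy $E\phi'(\eta)=E\phi(\eta)\psi_\rho(\eta)$. After a correction by a small multiple of one fixed sine, we can therefore approximate $\phi^*$ by sine polynomials with $E\phi'(\eta)=0$.

For such polynomials $EZ\phi(\eta)=0$, so $\rho\gamma=E\eta\phi(\eta)$. As $\phi\to\phi^*$, both $\rho\gamma$ and $\kappa$ tend to $1-1/J$. The matrix in parentheses in (15) then tends, uniformly in $p$, to
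$$A^2-(1-1/J)\{(2/\rho)A-I_p\}\preceq A^2/J,$$
where the inequality follows from (12). Hence $v_*\le\operatorname{tr}(Q\Sigma_p)/(pJ)+o(1)$.

**Step 5: selection.** Every $\xi\in\mathcal F_d$ is $d^5$-Lipschitz, and $\log|\mathcal F_d|\le Cd^3p\log p$. Thus $\hat v(\xi)^{1/2}$ is a $Cd^6n_0^{-1/2}$-Lipschitz function of $n_0=2mdp$ independent errors, and
$$\log|\mathcal F_d|/n_0\le Cd^4e^{-d}.$$

Represent each error as a nondecreasing function of a standard normal variable. Clip this function to $[-L,L]$, and average it over intervals of half-length $L^{-4}$. The result is $L^5$-Lipschitz. Clipping has mean square error at most $E\epsilon^4/L^2$. By monotonicity, averaging has an error bounded by $2L$ whose Lebesgue $L^1$ norm is at most $4L^{-3}$. The total mean square error is therefore $O(L^{-2})$.

Gaussian concentration implies that $K$ functions of a standard normal vector, each $\lambda$-Lipschitz, have expected maximal squared deviation from their means at most $C\lambda^2\log(2K)$ (Boucheron et al., 2013). Applying this to the modified errors gives
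$$\Big\|\max_{\xi\in\mathcal F_d}\big|\hat v(\xi)^{1/2}-E\{\hat v(\xi)^{1/2}\}\big|\Big\|_{L^2}\le Cd^6\big(L^{-1}+L^5d^2e^{-d/2}\big).$$
With $L=d^7$ this tends to zero. Also, $v(\xi)^{1/2}$ differs from $E\{\hat v(\xi)^{1/2}\}$ by at most the standard deviation of $\hat v(\xi)^{1/2}$. So
$$\Delta=\max_{\xi\in\mathcal F_d}|\hat v(\xi)^{1/2}-v(\xi)^{1/2}|\to0\quad\text{in }L^2.$$
Both $\hat v^{1/2}$ and $v(\hat\xi)^{1/2}$ lie within $2\Delta$ of $v_*^{1/2}$, and $v_*\le v(0)\le C$. Hence $\hat v-v_*$ and $v(\hat\xi)-v_*$ tend to zero in $L^1$.

Given $\hat\xi$, the estimator $\tilde\mu$ averages $n_1\sim n/d$ independent unbiased batches. It is therefore unbiased, and $\mathcal W=(n/p)|\tilde\mu-\mu|_Q^2$ satisfies
$$E(\mathcal W\mid\hat\xi)=\frac{n}{n_1d}\,v(\hat\xi).$$
This completes the proof. ∎

We shall also use that $\mathcal W$ is uniformly integrable. For i.i.d. centred vectors $x_j$,
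$$E\Big|\sum_{j\le n_1}x_j\Big|^4\le n_1E|x_1|^4+3n_1^2(E|x_1|^2)^2 .$$
Since $E|T_1(\xi)-\mu|^4\le Cd^{20}p^2$ on $\mathcal F_d$, we obtain
$$E(\mathcal W^2\mid\hat\xi)\le Cv(\hat\xi)^2+Cd^{23}/n.\tag{16}$$
So $\mathcal W$ is bounded in $L^2$ on the event $v(\hat\xi)\le v_*+1$, and its expectation on the complement tends to zero.

### A.3. Proof of Theorem 3.2

The following lemma holds for any square root of $\Sigma_p$.

**Lemma A.2.** *Let $\tilde\mu$ be unbiased, with $\mathcal W=(n/p)|\tilde\mu-\mu|_Q^2$ uniformly integrable. Let $\hat v\ge0$, and suppose that $E\mathcal W-v_*\to0$ and $E|\hat v-v_*|\to0$ for bounded nonrandom $v_*\ge0$. Then, with $s_n=n\pi_2/p$, the estimator (5) satisfies*
$$\frac npE|\hat\mu-\mu|_Q^2=\frac{s_nv_*}{s_n+v_*}+o(1).$$

*Proof.* Put $c=E\hat c$ and $\mu_0=\mu-ce$, so that $|\mu_0|_Q^2=\pi_2$. Then
$$\hat\mu-\mu=\hat\alpha(\tilde\mu-\mu)-(1-\hat\alpha)\mu_0+(1-\hat\alpha)(\hat c-c)e .$$
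The last term is negligible, since $(n/p)E|(\hat c-c)e|_Q^2\le C/p$. If $\hat\alpha$ is replaced by $\alpha=s_n/(s_n+v_*)$, the first two terms give the stated value. It thus suffices to prove
$$E\{(\hat\alpha-\alpha)^2(s_n+\mathcal W)\}\to0.\tag{17}$$

As in Wang et al. (2014), $EU_n=s_n$ and
$$\operatorname{Var}U_n=\frac{2n\operatorname{tr}\{(Q_0\Sigma_p)^2\}}{p^2(n-1)}+\frac{4n}{p^2}\mu^\top Q_0\Sigma_pQ_0\mu\le\frac{C(1+s_n)}p .$$
Treating $s_n\le1$ and $s_n>1$ separately gives $E(\sqrt{U_n^+}-\sqrt{s_n})^2\le Cp^{-1/2}$.

Let $\theta$ and $\hat\theta$ be the polar angles of $x=(\sqrt{s_n},\sqrt{v_*})$ and $\hat x=(\sqrt{U_n^+},\sqrt{\hat v})$, taking $\pi/2$ for a zero vector. Then
$$|\hat\alpha-\alpha|=|\cos^2\hat\theta-\cos^2\theta|\le|\sin(\hat\theta-\theta)|,$$
and so
$$E(\hat\alpha-\alpha)^2(s_n+v_*)\le E|\hat x-x|^2\to0 .$$
This handles the term $s_n$ in (17). Along a subsequence with $v_*\to0$, we have $E\mathcal W\to0$. Along a subsequence with $v_*$ bounded away from zero, $\hat\alpha-\alpha\to0$ in probability and uniform integrability applies. In both cases (17) follows. ∎

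By Section A.2, the lemma applies to our estimator along every parameter sequence. The map $v\mapsto s_nv/(s_n+v)$ is nondecreasing and 1-Lipschitz. Substitute $v_*\le n\pi_1/(pJ)+o(1)$ and divide by $n\pi_1/p$, which is bounded away from zero. This proves Theorem 3.2, and Corollary 3.1 is immediate. ∎

### A.4. Proof of Theorem 2.2

(I) For the lower bound, use the last part of Section A.1 with $A=I_p$, for which $J_p=\mathcal I$.

For the upper bound, the density argument in Step 4 of Section A.2 gives a sine polynomial $\phi$ with $E\phi'(\epsilon)=0$ and with $\sigma^2=E\{\epsilon-\phi(\epsilon)\}^2$ arbitrarily close to $1/\mathcal I$. The sample covariance matrix of the first $\lceil\sqrt{np}\rceil$ observations has mean squared Frobenius error $O(p^2/\sqrt{np})=o(p)$. Clip its eigenvalues to $[c_0^{-1},c_0]$ and let $\hat A$ be the positive definite square root. Then $\|\hat A-A\|_F$ and $\|\hat A^{-1}-A^{-1}\|_F$ are $o_P(\sqrt p)$.

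Take $\xi(x)=\hat A\phi(\hat A^{-1}x)$, and let $\tilde\mu$ average $T_j(\xi)$ over batches formed from the other $n-o(n)$ observations. Condition on $\hat A$. By Step 1 of Section A.2, we may replace $\hat A^{-1}$ by $A^{-1}$ in (11), after which $G_\xi=0$. Since $\phi(\epsilon_1)$ has a scalar covariance matrix,
$$v(\xi)=p^{-1}E\big(|A\epsilon_1-\hat A\phi(\epsilon_1)|_Q^2\bigm|\hat A\big)+o_P(1)=\sigma^2\operatorname{tr}(Q\Sigma_p)/p+o_P(1),$$
where $\epsilon_1$ now denotes an error vector independent of $\hat A$. The variable $v(\xi)$ is bounded, and (16) still applies. Use Lemma A.2 with $v_*=\sigma^2\operatorname{tr}(Q\Sigma_p)/p$ and $\hat v=\sigma^2\operatorname{tr}(QS_n)/p$, which has mean $v_*$ and variance $O(1/(np))$. Then let $\sigma^2\to1/\mathcal I$.

(II) In Lemma A.1, give $D$ exactly $\lfloor p/2\rfloor$ entries equal to $1$ and the rest equal to $-1$. Then $\Gamma=ODO^\top$ satisfies $\Gamma\Gamma^\top=I_p$, while $\rho=0$ and $J=1$. Section A.1 gives the lower bound.

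For the upper bound, apply Lemma A.2 with $\tilde\mu=\bar X$, $\hat v=\operatorname{tr}(QS_n)/p$ and $v_*=\operatorname{tr}(Q\Sigma_p)/p$. Its conditions hold because $E\mathcal W=E\hat v=v_*$, $E\mathcal W^2\le C$ and $\operatorname{Var}\hat v=O(1/(np))$. ∎
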